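\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\KL}{\mathsf{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\newcommand{\bon}{\pi^{(n)}_{r}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title[Sharp Guarantees For Alignment By Selection]{Sharp Information Theoretic Guarantees\\ For Alignment By Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Many test time alignment methods draw $n$ responses from a reference policy and keep some of them. When the response with the largest reward is kept, the $\KL$ divergence from the reference is known to be at most $\log n-\frac{n-1}{n}$, a bound whose error can be arbitrarily large. We identify the missing term. Subtracting it gives an upper bound that is within $1/n$ of the true divergence for every reference policy and every reward, and proves a stronger form of a conjecture of Beirami et al. We then show that the corrected upper bound needs no reward at all. Any rule that keeps $k$ of the $n$ responses has divergence at most $\log\binom nk-\frac{n-k}{n}$, less a correction of the same kind, and this is optimal up to $k/n$. For $k=1$, a rule that comes within $\Delta$ of $\log n-\frac{n-1}{n}$ agrees with a best of $n$ rule with probability at least $1-4\sqrt\Delta$. Finally, we show that for $k=o(n)$ the resulting bound on the improvement of a sub-Gaussian reward is sharp, including the additive constant under the square root.
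\end{abstract}

\maketitle

\section{Introduction}

A language model can be aligned without retraining by sampling several responses and choosing among them. The simplest such method is the \emph{best of $n$ policy} $\bon$, which draws $n$ independent responses from a reference policy $\pref$ and returns one that maximizes a reward $r$. Alignment methods are usually compared by plotting reward against $\KL$ divergence from $\pref$, and for best of $n$ this divergence has commonly been taken to be
\[
\kappa_n=\log n-\frac{n-1}{n}
\]
\citep{stiennon,gao}. \citet{beirami} showed that for one to one rewards on finite alphabets $\kappa_n$ is only an upper bound; see also \citet{gui}. \citet[Theorem~1]{mroueh} derived $\KL(\bon\|\pref)\le\kappa_n$ from the data processing inequality, for general response spaces and rewards with a stochastic inverse. That theorem also gives equality for one to one rewards with a continuous and strictly increasing distribution function, and its proof extends to $f$-divergences.

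These results leave two questions. The first is the actual value of the divergence. For a binary reward it stays bounded while $\kappa_n\to\infty$. \citet[Conjecture~4.4]{beirami} conjectured a better upper bound that depends on the likelihood of the selected response, and to our knowledge this conjecture has remained open. The second question is what happens under other ways of choosing. One may sample from a softmax of the rewards \citep{verdun}, run a tournament with an intransitive judge, take a majority vote, or keep several responses that are good and diverse as a set. None of these is a best of $n$ policy. This paper addresses both questions:

\begin{enumerate}
\item In Theorem~\ref{thm:bon} we determine $\KL(\bon\|\pref)$ to within $1/n$, with no assumption on the reference or the reward. The conjecture of \citet{beirami} follows (Corollary~\ref{cor:conj}). Both the correction to $\kappa_n$ and the order $1/n$ are optimal (Proposition~\ref{pro:opt}).
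\item In Theorem~\ref{thm:main} we extend the corrected upper bound, and the bounds on $f$-divergences, to every rule that keeps $k$ of the $n$ responses. In particular the law $\pi$ of the kept responses satisfies
\[
\KL(\pi\|\pref^{\otimes k})\le\log\binom nk-\frac{n-k}{n},
\]
which cannot be lowered by as much as $k/n$ (Proposition~\ref{pro:lower}). The proof uses an inequality of \citet{decaen} from the Tur\'an theory of hypergraphs.
\item In Theorem~\ref{thm:stab} we find all the rules that attain $\kappa_n$, and prove a stability estimate with the optimal exponent and a constant independent of $n$.
\item In Section~\ref{sec:trans} we deduce bounds on the improvement of proxy and golden rewards. Theorem~\ref{thm:reward} shows that the sub-Gaussian bound is asymptotically exact when $k=o(n)$.
\end{enumerate}

\section{The Selection Problem}\label{sec:sel}

We fix a prompt $x$ and write $\mu=\pref(\cdot|x)$, an arbitrary probability measure on a measurable space $\mathcal Y$. Bounds on the $\KL$ divergence and on $f$-divergences for a random prompt follow by averaging. Throughout, $n\ge2$, the responses $Y_1,\dots,Y_n$ are independent with law $\mu$, and all functions are measurable. We define $\kappa_m=\log m-\frac{m-1}{m}$ for every real $m>1$.

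Given a probability measure $\nu$ and a function $h$ with values in $[-\infty,\infty)$, let
\[
\tau_h(z)=\nu\{h>h(z)\},\qquad \eps_h(z)=\nu\{h=h(z)\},\qquad T_h(z,s)=\tau_h(z)+s\,\eps_h(z).
\]
Thus $\tau_h(z)$ is the mass ranked above $z$, and $\eps_h(z)$ is the mass tied with $z$. If $Z\sim\nu$ and $V$ is an independent uniform variable on $[0,1]$, then the randomized rank $T_h(Z,V)$ is uniform on $[0,1]$. This is the distributional transform \citep{rusch}. We take $\nu=\mu$ when one response is kept and $\nu=\mu^{\otimes k}$ when $k$ are kept.

\subsection{Best of $n$ Policy}

Let $\bon$ be the law of the response $Y_i$ that maximizes a reward $r:\mathcal Y\to\mathbb R$, with ties broken uniformly at random. Other ways of breaking ties are covered by Theorem~\ref{thm:main}.

\head{Best of $n$ Policy $\KL$ Guarantees: The Cost of Ties.}
For $m>1$ and $u\ge0$, let $p_{m,u}$ be the probability density on $[0,1]$ proportional to $s\mapsto(1-us)_+^{m-1}$, and let
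\[
g_m(u)=\int_0^1p_{m,u}(s)\log p_{m,u}(s)\,ds
\]
be its divergence from the uniform law. Then $g_m(0)=0$, and $g_m(u)=\kappa_m+\log u$ for $u\ge1$. For $0<u<1$, integration gives
\begin{equation}\label{eq:g}
g_m(u)=\log\frac{mu}{1-(1-u)^m}-\frac{m-1}{m}-\frac{(m-1)(1-u)^m\log(1-u)}{1-(1-u)^m}.
\end{equation}

We start from the quantile representation used by \citet{beirami} and \citet{mroueh}, and keep the term that data processing discards. Attach independent uniform variables $V_i$ to the responses, and let $J$ minimize $T_r(Y_i,V_i)$. This maximizes the reward and breaks ties uniformly, so $Y_J\sim\bon$. The ranks are independent and uniform, so $(Y_J,V_J)$ has density $n(1-T_r)^{n-1}$ with respect to $\mu\otimes\mathrm{Leb}$. Its divergence from this measure is
\[
\int_0^1n(1-t)^{n-1}\log\big(n(1-t)^{n-1}\big)\,dt=\kappa_n .
\]
Given $Y_J=y$, the density of $V_J$ is $p_{n,u}$ with $u=\eps_r(y)/(1-\tau_r(y))$. The chain rule therefore gives the identity
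\begin{equation}\label{eq:exact}
\KL(\bon\|\mu)=\kappa_n-\E_{\bon}\,g_n\Big(\frac{\eps_r}{1-\tau_r}\Big).
\end{equation}
Computing $\tau_r(y)$ requires the rewards of responses that were never sampled. The next lemma, proved in Appendix~\ref{app:bon}, allows us to remove it.

\begin{lemma}[Monotonicity of the Correction]\label{lem:g}
For every $m>1$, the function $g_m$ is strictly increasing on $[0,\infty)$, and $g_m(u)-\log u$ is nonincreasing on $(0,\infty)$.
\end{lemma}

\begin{theorem}[The Best of $n$ Divergence to Within $1/n$]\label{thm:bon}
For every $\mu$, every reward $r$ and every $n\ge2$,
\begin{equation}\label{eq:two}
\kappa_n-\E_{\bon}\,g_n(\eps_r)-\frac1n\;\le\;\KL(\bon\|\mu)\;\le\;\kappa_n-\E_{\bon}\,g_n(\eps_r).
\end{equation}
Moreover, $\KL(\bon\|\mu)=\kappa_n$ if and only if the law of $r$ under $\mu$ has no atom.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:g},
\[
g_n(\eps_r)\le g_n\Big(\frac{\eps_r}{1-\tau_r}\Big)\le g_n(\eps_r)+\log\frac1{1-\tau_r}.
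\]
We have $1-\tau_r(Y_J)\ge M$, where $M=1-T_r(Y_J,V_J)$ is the maximum of $n$ independent uniform variables. Since $\E\log(1/M)=1/n$, the bounds follow from \eqref{eq:exact}. If there is no atom, then $\eps_r=0$ and \eqref{eq:exact} gives $\kappa_n$. An atom of mass $u>0$ is selected with probability at least $u^n$, and $g_n(u)>0$, so in that case the divergence is smaller.
\end{proof}

The estimator proposed by \citet{beirami} is $d_n(\mu(\{Y\}))$, where $Y\sim\bon$ and
\[
d_n(u)=(1-u)^n\big(\kappa_n+(n-1)\log(1-u)\big)+\big(1-(1-u)^n\big)\log\frac{1-(1-u)^n}{u},
\]
extended by continuity to $u\in\{0,1\}$. Their Corollary~4.2 bounds the divergence by $d_n$ evaluated at the probability of the best response in all of $\mathcal Y$, which is not observed. Their Conjecture~4.4 states that the mean of the estimator is also an upper bound, for one to one rewards on finite alphabets. Comparing with \eqref{eq:g}, we find
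\begin{equation}\label{eq:dn}
d_n(u)=\kappa_n-\big(1-(1-u)^n\big)g_n(u).
\end{equation}
Theorem~\ref{thm:bon} shows that the conjecture is true even without the factor $1-(1-u)^n$.

\begin{corollary}\label{cor:conj}
Let $r$ be any reward.
\begin{enumerate}
\item If points of $\mathcal Y$ are measurable and $Y\sim\bon$, then
\[
\KL(\bon\|\mu)\le\kappa_n-\E\,g_n(\mu(\{Y\}))\le\E\,d_n(\mu(\{Y\})).
\]
\item If $\eps_r\le\delta$ everywhere, then $\kappa_n-\KL(\bon\|\mu)\le\log(1+n\delta)$.
\end{enumerate}
\end{corollary}

For a one to one reward, $\kappa_n-g_n(\pref(Y|x))$ is thus an estimator with values in $[0,\kappa_n]$ and bias in $[0,1/n]$, and it uses only the likelihood of the returned response. The bias of $d_n$ need not vanish: if $\mu$ is uniform on $n/2$ points, \eqref{eq:two} and \eqref{eq:dn} show that it converges to a positive constant, about $0.02$. Item (2) improves the bound $2n(n-1)\delta$ of \citet[Corollary~3.5]{beirami}. Hence $\kappa_n$ is accurate as soon as $n\delta$ is small, rather than $n^2\delta$.

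The following proposition shows that no other function of the tied mass does better.

\begin{proposition}[Optimality of the Correction]\label{pro:opt}
Let $\Psi:[0,1]\to\mathbb R$, possibly depending on $n$.
\begin{enumerate}
\item If $\Psi(0)\le\kappa_n$ and $\KL(\bon\|\mu)\le\E_{\bon}\Psi(\eps_r)$ for all $\mu$ and $r$, then $\Psi\ge\kappa_n-g_n$ on $[0,1]$.
\item If $|\E_{\bon}\Psi(\eps_r)-\KL(\bon\|\mu)|\le\eta_n$ for all $\mu$ and $r$, then $\eta_n\ge\frac{1-o(1)}{2en}$ as $n\to\infty$.
\end{enumerate}
\end{proposition}

\subsection{Arbitrary Selection of $k$ out of $n$ Responses}

Let $1\le k<n$. A \emph{selection rule} is any procedure, possibly randomized, that examines $Y_1,\dots,Y_n$ and returns $k$ distinct indices. We list the kept responses in uniformly random order, call their joint law $\pi$, and compare it with $\nu=\mu^{\otimes k}$. Set
\[
N=\binom nk,\qquad b=\binom{n-1}{k-1},\qquad m=\frac nk=\frac Nb .
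\]
A union bound gives $\pi\le N\nu$, so $\pi$ has a symmetric density $w\le N$ with respect to $\nu$. This yields the standard bound $\KL(\pi\|\nu)\le\log N$; compare \citet{russo}.

\head{Selection Guarantees: A Reduction to Hypergraphs.}
For $k\ge2$ the $N$ candidate subsets overlap, so their scores are dependent and the law of the best rank is no longer universal. We bound it by viewing a symmetric set $A\subseteq\mathcal Y^k$ as a hypergraph. A rule can output an edge of $A$ only if the sample contains one. Define, for $t\in[0,1]$,
\[
\Phi(t)=1-(1-bt)_+^{m},\qquad \varphi(t)=\Phi'(t)=N(1-bt)_+^{m-1}.
\]

\begin{lemma}[Probability of Containing an Edge]\label{lem:caen}
Let $A\subseteq\mathcal Y^k$ be symmetric. The probability that some $k$ of $Y_1,\dots,Y_n$ form a tuple in $A$ is at most $\Phi(\nu(A))$. In particular, $\pi(A)\le\Phi(\nu(A))$ for every selection rule.
\end{lemma}

This is a consequence of the clique counting inequality of \citet{decaen}, which extends that of \citet{moon}. Appendix~\ref{app:sel} gives the argument in the form we need.

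\begin{theorem}[Guarantees for Every Selection Rule]\label{thm:main}
For every $\mu$ and every rule that keeps $k$ out of $n$ responses,
\begin{equation}\label{eq:main}
\KL(\pi\|\mu^{\otimes k})\le\log\binom nk-\frac{n-k}{n}-\E_\pi\,g_{m}(b\,\eps_w).
\end{equation}
For every convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, and with $f(0)$ defined as $f(0+)$,
\begin{equation}\label{eq:f}
\mathrm D_f(\pi\|\mu^{\otimes k})=\int f(w)\,d\nu\le\int_0^1f(\varphi(t))\,dt .
\end{equation}
\end{theorem}

\begin{proof}
The rule comes with no reward, so we build one from its own density. Let
\[
h=\log w+g_m(b\,\eps_w),
\]
with $h=-\infty$ where $w=0$. This function is symmetric, bounded above and $\pi$-integrable. It is a function of $w$, so $\eps_h\ge\eps_w$. Inequality \eqref{eq:main} says that $\E_\pi h\le\log N-\frac{m-1}{m}$.

Consider the probability measure with density $\varphi(T_h)$ with respect to $\nu\otimes\mathrm{Leb}$, and let $\pi_h$ be its first marginal. For real $c$, the events $\{h>c\}$ and $\{T_h<\nu\{h>c\}\}$ agree up to a null set. As $T_h$ is uniform, Lemma~\ref{lem:caen} gives
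\[
\pi_h\{h>c\}=\Phi(\nu\{h>c\})\ge\pi\{h>c\},
\]
and therefore $\E_\pi h\le\E_{\pi_h}h$.

We have $b\tau_h<1$ almost surely under $\pi_h$, and the conditional density of the second coordinate is $p_{m,u}$ with $u=b\eps_h/(1-b\tau_h)$. The chain rule gives
\begin{equation}\label{eq:chain}
\KL(\pi_h\|\nu)+\E_{\pi_h}\,g_m\Big(\frac{b\,\eps_h}{1-b\tau_h}\Big)=\int_0^1\varphi\log\varphi=\log N-\frac{m-1}{m}.
\end{equation}
Since $w$ is a probability density, Gibbs' inequality gives $\E_{\pi_h}\log w\le\KL(\pi_h\|\nu)$. Since $\eps_w\le\eps_h$, Lemma~\ref{lem:g} gives $g_m(b\eps_w)\le g_m(b\eps_h/(1-b\tau_h))$. So $\E_{\pi_h}h$ is at most the left side of \eqref{eq:chain}, which proves \eqref{eq:main}.

For \eqref{eq:f}, let $c\ge0$ and $t=\nu\{w>c\}$. By Lemma~\ref{lem:caen},
\[
\int(w-c)_+\,d\nu=\pi\{w>c\}-ct\le\int_0^t(\varphi-c)\le\int_0^1(\varphi-c)_+ .
\]
Both $w$ and $\varphi$ have integral one. A maximum of finitely many affine functions on $[0,\infty)$ is an affine function plus a nonnegative combination of functions $(\cdot-c)_+$, so it satisfies the inequality in \eqref{eq:f}. The function $f$ is an increasing limit of such maxima, and monotone convergence finishes the proof.
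\end{proof}

The last term of \eqref{eq:main} may be dropped, or $\eps_w(z)$ may be replaced by the smaller quantity $\nu(\{z\})$. For $k=1$ we have $b=1$ and $m=n$, so item (1) of Corollary~\ref{cor:conj} holds for every selection rule. Table~\ref{tab:f} lists some cases of \eqref{eq:f}. At $k=1$ its entries are the bounds that \citet[Table~1]{mroueh} obtained for best of $n$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|c|c|c|}
\hline
Divergence & $f(t)$ & Bound for every selection rule\\ \hline
$\KL$ & $t\log t$ & $\log N-\theta$\\ \hline
Chi-squared & $(t-1)^2$ & $\frac{N}{1+\theta}-1$\\ \hline
Total variation & $\frac12|t-1|$ & $1-\frac{\rho}{N}-\frac{1-\rho}{b}$\\ \hline
Hellinger & $(1-\sqrt t)^2$ & $2-\frac{4}{(2-\theta)\sqrt N}$\\ \hline
R\'enyi, $\alpha>0$, $\alpha\ne1$ & via $\frac{t^\alpha-1}{\alpha-1}$ & $\log N-\frac{\log(1+(\alpha-1)\theta)}{\alpha-1}$\\ \hline
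\end{tabular}
\medskip
\caption{Keeping $k$ out of $n$ responses. Here $\theta=\frac{n-k}{n}$ and $\rho=N^{-k/(n-k)}$.}
\label{tab:f}
\end{table}

For $k=1$, Lemma~\ref{lem:caen} is the easy half of the theorem of \citet{border} on auctions, whose formulation through majorization is due to \citet{hart}; see also \citet{kleiner}. The case $k=1$ of \eqref{eq:f} is a translation of those results. What Theorem~\ref{thm:main} adds to them is the correction term and the case $k\ge2$. For soft versions of best of $n$, bounds that depend on the temperature are given by \citet{aminian} and \citet{phan}, and a distribution-free one by \citet{liu}. These can be smaller than ours at high temperature. For a bounded reward with an atomless law they tend to $\log n$ as the temperature tends to zero, whereas \eqref{eq:main} never exceeds $\kappa_n$.

\begin{proposition}[Sharpness]\label{pro:lower}
Let $K(n,k)$ be the supremum of $\KL(\pi\|\mu^{\otimes k})$ over all reference policies and selection rules. Then
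\[
\frac1N\le K(n,k)-(\log N-1)\le\frac kn .
\]
For $k=2$ the lower bound can be raised to $\frac1{n-1}$.
\end{proposition}

\begin{remark}
Two natural guesses for $K(n,k)$ are false. Treating the $N$ subsets as independent candidates suggests $\kappa_N=\log N-1+1/N$, which is exceeded for $k=2$ and all $n\ge3$. Keeping the $k$ largest values of an atomless scalar reward is not extremal either. In quantile coordinates this rule has density $N(\min_iu_i)^{n-k}$, so its divergence is $\log N-(n-k)\sum_{j=n-k+1}^n1/j$. For fixed $k$ this is $\log N-k+o(1)$.
\end{remark}

\head{Rules That Nearly Attain the Bound.}
We return to $k=1$. The next theorem shows that a rule with divergence close to $\kappa_n$ makes nearly the same choices as a best of $n$ rule run on the same sample. The proof is in Appendix~\ref{app:stab}.

\begin{theorem}[Stability]\label{thm:stab}
Let a rule select the index $I$, let $\pi$ be the law of $Y_I$, and let $\Delta=\kappa_n-\KL(\pi\|\mu)$. Let $J$ be the index selected by best of $n$ with the reward $w=d\pi/d\mu$, where ties are broken uniformly using fresh randomness. Then
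\[
\Prob(I\ne J)\le4\sqrt\Delta .
\]
We have $\Delta=0$ if and only if $I$ almost surely maximizes some reward whose law under $\mu$ has no atom. For every $n\ge2$ there are rules with $\Delta\downarrow0$ and $\Prob(I\ne J)\ge(\sqrt{3/2}-o(1))\sqrt\Delta$.
\end{theorem}

\section{Sharp Reward Improvement Through Transportation Inequalities}\label{sec:trans}

\noindent\textbf{Notation.} For $r:\mathcal Y^k\to\mathbb R$ we write $r_\sharp\nu\in\mathsf{SubGauss}(\sigma^2)$ if $\log\E_\nu e^{\lambda(r-\E_\nu r)}\le\lambda^2\sigma^2/2$ for all real $\lambda$. In that case every $\pi$ with $\KL(\pi\|\nu)<\infty$ satisfies the transportation inequality
\begin{equation}\label{eq:trans}
|\E_\pi r-\E_\nu r|\le\sqrt{2\sigma^2\,\KL(\pi\|\nu)};
\end{equation}
see \citet[Chapter~4]{blm} and \citet[Proposition~3]{mroueh}.

\head{Proxy and Golden Rewards.}
\citet[Corollary~1 and Proposition~5]{mroueh} used \eqref{eq:trans} to bound the improvement that best of $n$ achieves on a proxy reward $r$ and on a nearby golden reward $r^*$. With Theorem~\ref{thm:main}, the same argument gives a bound that accounts for ties and applies to every rule.

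\begin{corollary}[Reward Improvement of Every Selection Rule]\label{cor:reward}
Let $r_\sharp\nu\in\mathsf{SubGauss}(\sigma^2)$ and $\|r-r^*\|_\infty\le\delta$, where $\delta\ge0$. With $\rho$ as in Table~\ref{tab:f}, every selection rule satisfies
\[
\E_\pi r^*-\E_\nu r^*\le\sqrt{2\sigma^2\Big(\log\binom nk-\frac{n-k}{n}-\E_\pi\,g_m(b\,\eps_w)\Big)}+2\delta\Big(1-\frac\rho N-\frac{1-\rho}{b}\Big).
\]
\end{corollary}

\begin{proof}
The improvements of $r^*$ and $r$ differ by at most $2\delta\,\mathsf{TV}(\pi,\nu)$. Apply \eqref{eq:trans} and Theorem~\ref{thm:main}.
\end{proof}

\head{Tightness.}
Sharpness of a divergence bound does not imply sharpness of the reward bound, since \eqref{eq:trans} may be loose. For a standard Gaussian reward and $k=1$, half the squared improvement of best of $n$ is only $\log n-\frac12\log\log n+O(1)$. Over the whole sub-Gaussian class, however, the loss vanishes.

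\begin{theorem}[The Optimal Sub-Gaussian Constant]\label{thm:reward}
Let $\Gamma(n,k)$ be the supremum of $(\E_\pi r-\E_\nu r)^2/(2\sigma^2)$ over all reference policies, selection rules and rewards with $r_\sharp\nu\in\mathsf{SubGauss}(\sigma^2)$. As $N=\binom nk\to\infty$,
\[
\log N-1-o(1)\le\Gamma(n,k)\le\log N-1+\frac kn .
\]
The lower bound is achieved by rules that keep the subset of largest reward.
\end{theorem}

The proof is in Appendix~\ref{app:trans}.

\section{Conclusion}

The divergence of the best of $n$ policy is determined, to within $1/n$, by the reference mass tied with the selected response. The resulting upper bound proves the conjecture of \citet{beirami} and holds for every way of choosing among independent samples. When $k=o(n)$ responses are kept, the largest possible divergence is $\log\binom nk-1+o(1)$, and the same quantity governs the largest improvement of a sub-Gaussian reward. When one response is kept, only rules close to best of $n$ approach the maximum divergence.

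\appendix

\section{Limitations}

All the results assume independent samples from one reference policy. If different responses share a reward, the likelihood of the selected response still gives an upper bound, but the lower bound in \eqref{eq:two} needs the full tied mass. For $k\ge2$ we do not determine $K(n,k)$ exactly, and the interval in Proposition~\ref{pro:lower} does not shrink when $k$ is proportional to $n$.

\section{Proofs for the Best of $n$ Policy}\label{app:bon}

\begin{proof}[Proof of Lemma~\ref{lem:g}]
On $[1,\infty)$ both claims follow from $g_m(u)=\kappa_m+\log u$. Let $0\le u<u'\le1$, and write $p=p_{m,u}$ and $q=p_{m,u'}$. The ratio $q/p$ is proportional to $\big(\frac{1-u's}{1-us}\big)^{m-1}$, which is strictly decreasing in $s$. So there is $s_0\in(0,1)$ with $q>p$ before $s_0$ and $q<p$ after it. Since $\int(q-p)=0$,
\[
g_m(u')-g_m(u)=\int_0^1q\log\frac qp+\int_0^1(q-p)\big(\log p-\log p(s_0)\big).
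\]
The first integral is positive. The second integrand is nonnegative, because $\log p$ is bounded and nonincreasing. This proves the first claim.

For $0<u<1$ put $a=1-u$. By \eqref{eq:g},
\[
g_m(u)-\log u=\kappa_m-\log(1-a^m)-(m-1)\frac{a^m\log a}{1-a^m}.
\]
The right side tends to $\kappa_m$ as $a\to0$, and its derivative in $a$ is
\[
\frac{a^{m-1}}{1-a^m}+\frac{m(m-1)a^{m-1}\log(1/a)}{(1-a^m)^2}>0 .
\]
This proves the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conj}]
(1) We have $\eps_r(y)\ge\mu(\{y\})$, and $g_n$ is increasing and nonnegative. Apply \eqref{eq:two} and \eqref{eq:dn}.

(2) For $0<u\le1$,
\[
g_n(u)\le\log p_{n,u}(0)=\log\frac{nu}{1-(1-u)^n}\le\log(1+(n-1)u).
\]
The last step is a rearrangement of $(1-u)^n(1+(n-1)u)\le1-u$, which holds because $(1-u)^{n-1}\le e^{-(n-1)u}$. Let $M$ be as in the proof of Theorem~\ref{thm:bon}, so that $\E M^{-1}=n/(n-1)$. By \eqref{eq:exact} and Jensen's inequality,
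\[
\kappa_n-\KL(\bon\|\mu)\le\E\log\big(1+(n-1)\delta/M\big)\le\log(1+n\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:opt}]
Let $\mu$ be uniform on $[0,1]$ and let $0<u\le1$. Consider the rewards $y$, $\min(y,1-u)$ and $\max(y,u)$. The first has no atom. The second has one atom, of mass $u$ and at the top, which is selected with probability $q_1=1-(1-u)^n$. The third has one atom, of mass $u$ and at the bottom, which is selected with probability $q_2=u^n$. By \eqref{eq:exact}, the errors $\E_{\bon}\Psi(\eps_r)-\KL(\bon\|\mu)$ for these three rewards are
\begin{align*}
e_0&=\Psi(0)-\kappa_n,\\
e_1&=(1-q_1)e_0+q_1\big(\Psi(u)-\kappa_n+g_n(u)\big),\\
e_2&=(1-q_2)e_0+q_2\big(\Psi(u)-\kappa_n+g_n(1)\big).
\end{align*}
In case (1) we have $e_0=0$ and $e_1\ge0$, which is the claim. In case (2) we have $|e_i|\le\eta_n$, so
\[
g_n(1)-g_n(u)\le\eta_n\Big(\frac{2-q_1}{q_1}+\frac{2-q_2}{q_2}\Big).
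\]
Take $u=1-1/n$. Then $q_1\to1$ and $q_2\to1/e$, so the bracket tends to $2e$. By \eqref{eq:g}, the left side is $(1+o(1))/n$.
\end{proof}

\section{Proofs for Arbitrary Selection Rules}\label{app:sel}

\subsection{Upper Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:caen}]
Let $p=\nu(A)$. We may assume $bp<1$. Call a set of samples \emph{free} if no $k$ of them form a tuple in $A$. Let $q_j$ be the probability that $j$ independent samples are free, so that $q_{k-1}=1$ and $q_k=1-p$. For $k\le j\le n$ put $c_j=\binom{j-1}{k-1}\le b$. We show by induction that
\begin{equation}\label{eq:ratio}
q_j/q_{j-1}\ge1-c_jp>0,\qquad k\le j\le n .
\end{equation}
This holds for $j=k$. Suppose it holds up to some $j<n$. Draw $j+1$ samples, and let $F$ be the number of their $j$-element subsets that are free. If the whole set is free, then $F=j+1$. Otherwise it contains an edge of $A$, and each free subset must omit one of the $k$ samples of that edge, so $F\le k$. In both cases
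\[
F(F-1)\le(k-1)F+(j+1)(j-k+1)\,\mathbf 1\{\text{the whole set is free}\}.
\]
We have $\E F=(j+1)q_j$. Let $\psi$ be the conditional probability that $Y_1,\dots,Y_j$ are free, given $Y_1,\dots,Y_{j-1}$. Then $\E F(F-1)=(j+1)j\,\E\psi^2$. Since $\psi$ vanishes unless $Y_1,\dots,Y_{j-1}$ are free, the Cauchy--Schwarz inequality gives $\E\psi^2\ge q_j^2/q_{j-1}$. Taking expectations above and dividing by $(j+1)q_j$, we obtain
\[
j\,\frac{q_j}{q_{j-1}}\le k-1+(j-k+1)\frac{q_{j+1}}{q_j}.
\]
It follows that
\[
1-\frac{q_{j+1}}{q_j}\le\frac{j}{j-k+1}\Big(1-\frac{q_j}{q_{j-1}}\Big)\le\frac{j}{j-k+1}\,c_jp=c_{j+1}p,
\]
which proves \eqref{eq:ratio}. Bernoulli's inequality gives $1-c_jp\ge(1-bp)^{c_j/b}$, and $\sum_{j=k}^nc_j=N$. Multiplying the inequalities \eqref{eq:ratio} yields $q_n\ge(1-bp)^{N/b}=1-\Phi(p)$.
\end{proof}

\noindent\textbf{The entries of Table~\ref{tab:f}.}
For $\alpha>0$ we have
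\[
\int_0^1\varphi^\alpha=\frac{N^\alpha}{b(\alpha(m-1)+1)}=\frac{N^{\alpha-1}}{1+(\alpha-1)\theta}.
\]
This gives the R\'enyi bound, and the chi-squared and Hellinger bounds at $\alpha=2$ and $\alpha=\frac12$. The function $\varphi$ crosses the value $1$ at $t_*=(1-\rho)/b$, and $\rho^m=\rho/N$. Hence $\frac12\int_0^1|\varphi-1|=\Phi(t_*)-t_*=1-\rho/N-(1-\rho)/b$.

\subsection{Lower Bounds}

We first show that the scores of the $N$ overlapping subsets can imitate independent variables.

\begin{lemma}\label{lem:table}
Let $\psi:(0,1)\to\mathbb R$ be nondecreasing, integrable and bounded above, and let $\gamma>0$. There are a reference policy $\mu$ and a symmetric function $U:\mathcal Y^k\to[0,1)$, uniform under $\nu$, such that the rule keeping a subset of largest $U$ satisfies
\[
\E_\pi\psi(U)\ge\int_0^1\psi(u)\,Nu^{N-1}\,du-\gamma .
\]
\end{lemma}

\begin{proof}
Let $\mu$ be uniform on $\{1,\dots,L\}\times[0,1)$. Write $y=(l,s)$ and call $l$ the label of $y$. Given a table $\xi$ that assigns a number in $[0,1)$ to every multiset of $k$ labels, put
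\[
U(y_1,\dots,y_k)=\xi(\{l_1,\dots,l_k\})+s_1+\dots+s_k\pmod1 .
\]
For every table, $U$ is symmetric, and it is uniform under $\nu$ even after conditioning on the labels. Let $M$ be the maximum of $U$ over the $N$ subsets of the sample.

Now draw the entries of $\xi$ independently and uniformly, and condition on the $n$ labels. If these are distinct, the subsets use different entries, so their scores are independent and uniform. The conditional mean of $\psi(M)$ is then $\int_0^1\psi(u)Nu^{N-1}du$. If they are not distinct, the conditional mean is at least $\int_0^1\psi$, because $M$ is at least the score of one fixed subset. The second case has probability at most $n^2/L$. For large $L$ the claimed inequality therefore holds on average over $\xi$, and so it holds for some $\xi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:lower}]
The upper bound is Theorem~\ref{thm:main}. For the lower bound, apply Lemma~\ref{lem:table} with $\psi(u)=\log(Nu^{N-1})$. Since $e^{\psi(U)}$ is a probability density with respect to $\nu$, Gibbs' inequality gives $\KL(\pi\|\nu)\ge\E_\pi\psi(U)\ge\kappa_N-\gamma$. Let $\gamma\to0$.

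For $k=2$, let $\mu$ be uniform on a circle of length one and keep the closest pair. Let $S$ be twice the arc distance between the two points of a pair. Under $\nu$, $S$ is uniform on $[0,1]$. The $n$ spacings of the sample, read from $Y_1$, are uniform on the simplex, so $\pi\{S>t\}=(1-nt/2)_+^{n-1}$. Thus $S$ has density $N(1-nt/2)_+^{n-2}$ under $\pi$. Data processing gives $\KL(\pi\|\nu)\ge\log N-\frac{n-2}{n-1}$.
\end{proof}

\subsection{Stability}\label{app:stab}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Let $V_1,\dots,V_n$ be independent uniform variables, independent of the sample and of $I$. The variables $U_i=1-T_w(Y_i,V_i)$ are independent and uniform, and we may take $J=\arg\max_iU_i$. With respect to $\mu\otimes\mathrm{Leb}$, the pair $(Y_I,V_I)$ has density $w$ and the pair $(Y_J,V_J)$ has density $v=n(1-T_w)^{n-1}$. Both densities are at most $n$. Integrals without limits below are taken against this measure.

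\emph{Step 1: the selected rank is close to the best rank.}
Almost surely $0<w(Y_I)\le w(Y_J)\le n$. Since $\int v\log v=\kappa_n$, we have $\Delta=A+B$, where
\[
A=\E\log\frac{w(Y_J)}{w(Y_I)}\ge0,\qquad B=\int v\log\frac vw\ge0 .
\]
Put $\beta=(n-1)/2$. Then
\[
\E\big[U_J^\beta-U_I^\beta\big]=\int(v-w)\sqrt{\frac vn}
=\int(v-w)\sqrt{\frac wn}+\int(\sqrt v-\sqrt w)^2\,\frac{\sqrt v+\sqrt w}{\sqrt n}.
\]
The first term on the right is $\E[\sqrt{w(Y_J)/n}-\sqrt{w(Y_I)/n}\,]$. It is at most $A/2$, because $t-s\le\log(t/s)$ for $0<s\le t\le1$. The second term is at most $2\int(\sqrt v-\sqrt w)^2$. This is at most $2B$, because Jensen's inequality gives $B\ge-2\log\int\sqrt{vw}\ge2-2\int\sqrt{vw}$. Therefore
\begin{equation}\label{eq:rank}
\E\big[U_J^\beta-U_I^\beta\big]\le2\Delta .
\end{equation}

\emph{Step 2: the two best ranks are rarely close.}
Let $M>M'$ be the two largest of the $U_i$, and let $G=M^\beta-(M')^\beta$. The variable $W=(M'/M)^{n-1}$ is uniform and independent of $M$, and $G=M^\beta(1-\sqrt W)$. Since $\Prob(1-\sqrt W\le s)\le2s$ for all $s\ge0$,
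\[
\Prob(G\le t)\le2t\,\E M^{-\beta}=2t\,\frac{2n}{n+1}\le4t .
\]
Let $p=\Prob(I\ne J)$. On the event $I\ne J$ we have $U_J^\beta-U_I^\beta\ge G$. By \eqref{eq:rank},
\[
2\Delta\ge\int_0^\infty\Prob(G>t,\ I\ne J)\,dt\ge\int_0^{p/4}(p-4t)\,dt=\frac{p^2}{8}.
\]
This gives $p\le4\sqrt\Delta$.

\emph{Step 3: equality.}
If $\Delta=0$, then $I=J$ almost surely. So $\pi$ is the best of $n$ policy for the reward $w$, and the law of $w$ has no atom by Theorem~\ref{thm:bon}. The converse is also contained in Theorem~\ref{thm:bon}.

\emph{Step 4: sharpness.}
Let $\mu$ be uniform on $(0,1]$ and let $0<u<1$. Set $r=-j$ on $((1-u)^{j+1},(1-u)^j]$ for $j\ge0$, and let $I$ be the best of $n$ index for $r$ with uniform tie breaking. Here $\eps_r/(1-\tau_r)=u$ everywhere, so $\Delta=g_n(u)$ by \eqref{eq:exact}. For fixed $n$ and $u\to0$ we have $p_{n,u}(s)=1-(n-1)u(s-\frac12)+O(u^2)$, and hence $\Delta\sim(n-1)^2u^2/24$.

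The number of samples that share the largest reward is binomial with parameters $(n,u)$, conditioned to be positive. It is at least two with probability $(n-1)u/2+O(u^2)$. Given such a sample, $I$ takes each value with probability at most $1/2$ and is independent of $J$. Hence $\Prob(I\ne J)\ge(1-o(1))(n-1)u/4=(\sqrt{3/2}-o(1))\sqrt\Delta$.
\end{proof}

\section{Proofs for Transportation Inequalities}\label{app:trans}

\begin{proof}[Proof of Theorem~\ref{thm:reward}]
The upper bound follows from \eqref{eq:trans} and Theorem~\ref{thm:main}. For the lower bound, fix $\eta\in(0,1)$, let $N$ be large, and put $\ell=\sqrt{2\log N}$ and $a=\ell-\eta/\ell$. Define $Q:[0,1]\to[-\ell,\ell]$ by
\[
Q(1-t/N)=a-t/\ell,\qquad Q(t/N)=-(a-t/\ell)\qquad(0\le t\le\ell),
\]
and $Q=0$ elsewhere. For large $N$ this function is well defined and nondecreasing. Let $X$ be its value at a uniform point. The law of $X$ is symmetric about zero.

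\emph{Step 1: $X$ is sub-Gaussian with $\sigma^2=1$.}
By symmetry it suffices to consider $\lambda\ge0$. For $\lambda\le1$ and large $N$,
\[
\E e^{\lambda X}=\E\cosh(\lambda X)\le1+\lambda^2\,\E(\cosh X-1)\le1+\lambda^2\,\frac{2\ell e^\ell}{N}\le e^{\lambda^2/2}.
\]
For $\lambda\ge1$ we have $\E e^{\lambda X}\le1+\frac1N\int_0^\infty e^{\lambda(a-t/\ell)}dt$. Since $N=e^{\ell^2/2}$, this gives
\[
e^{-\lambda^2/2}\,\E e^{\lambda X}\le e^{-\lambda^2/2}+\frac\ell\lambda\exp\Big(-\frac{(\lambda-\ell)^2}{2}-\frac{\eta\lambda}{\ell}\Big).
\]
If $1\le\lambda\le(1-\eta/4)\ell$, the right side is at most $e^{-1/2}+\ell e^{-\eta^2\ell^2/32}$. If $\lambda\ge(1-\eta/4)\ell$, then $\ell/\lambda\le e^{\eta/2}$ and $\lambda/\ell\ge3/4$, so it is at most $e^{-9\ell^2/32}+e^{-\eta/4}$. Both bounds are less than one for large $N$.

\emph{Step 2: the expected maximum.}
Let $M$ be the maximum of $N$ independent uniform variables, and let $S=N(1-M)$. Then $\E S\le1$ and $\Prob(S>\ell)\le e^{-\ell}$. Since $Q(M)\ge a-S/\ell-2\ell\,\mathbf 1\{S>\ell\}$,
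\[
\E Q(M)\ge\ell-\frac{1+\eta}{\ell}-2\ell e^{-\ell}.
\]
Apply Lemma~\ref{lem:table} with $\psi=Q$, and take the reward $r=Q\circ U$. Under $\nu$ it has the law of $X$, and the rule in the lemma keeps a subset of largest reward. Letting $\gamma\to0$, we get for large $N$
\[
\Gamma(n,k)\ge\frac12\big(\E Q(M)\big)^2\ge\log N-1-\eta-2\ell^2e^{-\ell}.
\]
Since $\eta$ is arbitrary, the lower bound follows.
\end{proof}

\end{document}
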